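# Finite-Sample Confidence Sets for Multinomial Ranks that Do Not Pay for the Number of Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polls and other data on choices are often reported as a ranking of categories by their shares. Bazylik, Mogstad, Romano, Shaikh and Wilhelm obtain confidence sets for these ranks that are valid in finite samples by applying Holm's correction to exact pairwise tests. We construct two-sided confidence sets that have the same coverage guarantee and are contained in theirs for every sample. In the simultaneous case, the length of the new sets obeys a bound free of the number of categories $p$. The multiplicity cost $\log p$, which Holm's correction charges to every category, is replaced by the logarithm of the category's own effective rank. A lower bound, valid for all confidence sets and at every parameter value, shows that this cost is optimal up to constants for most categories when effective ranks are polynomial in ranks, as they are under every power law. In the Australian election data, the new simultaneous sets determine two ranks that Holm's correction leaves open.

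KEYWORDS: Confidence sets, Conditional calibration, Multinomial data, Multiple testing, Ranks

## 1 Introduction

A survey about parties, brands or places typically produces a few popular answers and a long tail of rare ones. Readers care most about the top of the resulting ranking, but a confidence statement about the whole ranking must account for every comparison. This paper asks how much the tail has to cost.

Bazylik et al. (2025), henceforth BMRSW, give confidence sets for the ranks of multinomial categories that are valid at every sample size. They compare each pair of categories by an exact binomial test and combine the tests by the method of Holm (1979). With $p$ categories, their simultaneous sets separate two categories only if a one-sided $p$-value is below $\alpha/\binom p2$. This remains so when the two are the leaders, when most other comparisons have been settled, and when most categories are nearly empty.

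Our first contribution is a procedure that retains finite-sample coverage and makes every rejection that theirs makes, in every sample. It moves the error budget of settled and uninformative comparisons to the open comparisons nearest the top of the observed ranking. The allocation depends on the data being tested, and we correct for this exactly by conditioning. When almost every comparison is open and informative, there is nothing to move. We show that in this case the Bonferroni inequality has slack of order $\alpha^2$, uniformly in $p$, which can be spent instead.

Our second contribution concerns length. Measure the distance between categories by the difference of the square roots of their probabilities. The simultaneous sets of BMRSW fail to separate a category from its neighbors within a distance of order $\sqrt{\log(p/\alpha)/n}$. Ours separate category $j$ from all others beyond a distance of order $\sqrt{\log(m_j/\alpha)/n}$. Here $m_j$ is an effective rank that never exceeds $p$ or the reciprocal of the probability of $j$. We also prove that, in any group of $d$ categories that are not too rare, every valid confidence set has a corresponding limitation at distance $\sqrt{\log d/n}$ for most members of the group. Improving on BMRSW in every sample is therefore compatible with removing $p$ from the rate.

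The closest work is BMRSW, whose pairwise tests we retain. The passage from pairwise claims to ranks follows Mogstad et al. (2024); see also Klein et al. (2020) and Al Mohamad et al. (2022). Logical relations among the hypotheses can sharpen such procedures (Shaffer, 1986), and Khosravi and Huo (2026) use them to obtain anytime-valid rank sets. These refinements still divide the error budget among at least $\binom p2$ hypotheses. Hung and Fithian (2019) verify the leading ranks with no multiplicity correction, but their procedure stops at the first pair that it cannot order.

Several of our ingredients are borrowed.

- Averaging a data-dependent error budget over a conditional null distribution is the conditional calibration of Fithian and Lei (2022).
- Our monotonicity requirement comes from the sequential rejection principle of Goeman and Solari (2010).
- Disregarding tests that cannot reach significance is due to Tarone (1990).
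- The slack in the Bonferroni inequality is of the kind exploited by Šidák (1967).
- Dropping the reverse of a rejected one-sided hypothesis is studied by Shaffer (1980), Finner (1999), Guo and Romano (2015) and Heller and Solari (2024), under independence or special forms of dependence that do not cover the present problem.
- Deviation bounds in which an index replaces the dimension appear in Cohen and Kontorovich (2023) and Kontorovich and Painsky (2024).
- The lower bound uses the second-moment method for sparse priors (Ingster and Suslina, 2003).

Section 2 describes the procedure and its guarantees. Section 3 contains the lower bounds, and Section 4 revisits the data for Greater Melbourne. Proofs are collected in the appendices.

## 2 Main Results

### 2.1 Setup and Notation

Let $J\equiv\{1,\dots,p\}$ with $p\ge2$, and let $X=(X_1,\dots,X_p)'$ be multinomial with parameters $n$ and $\theta$. The rank of category $j$ is $r_j\equiv1+\#\{k:\theta_k>\theta_j\}$. Fix $\alpha\in(0,1/2]$ and a nonempty set $J_0\subseteq J$. We seek $R_n=\prod_{j\in J_0}R_{n,j}$ such that, for every $\theta$,

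$$P\{r_j\in R_{n,j}\ \ \forall j\in J_0\}\ge1-\alpha. \tag{1}$$

The set is marginal if $|J_0|=1$ and simultaneous if $J_0=J$.

Let $\mathcal E$ be the set of unordered pairs with at least one member in $J_0$, and let $M\equiv|\mathcal E|$. Write $S_{j,k}\equiv X_j+X_k$. The exact conditional $p$-value for $H_{j,k}:\theta_j\le\theta_k$ is

$$\hat p_{j,k}\equiv2^{-S_{j,k}}\sum_{u=X_j}^{S_{j,k}}\binom{S_{j,k}}{u}.$$

It is nonincreasing in $X_j$, is nondecreasing in $X_k$, and exceeds $1/2$ when $X_j\le X_k$.

A rejection of $H_{j,k}$ is recorded as the *claim* $(j,k)$, and the pair $\{j,k\}$ is then *resolved*. A set of claims $\mathcal C$ yields

$$R_{n,j}\equiv\big\{1+\#\{k:(k,j)\in\mathcal C\},\ \dots,\ p-\#\{k:(j,k)\in\mathcal C\}\big\}. \tag{2}$$

If no claim is false, then $r_j\in R_{n,j}$ for all $j\in J_0$. Define $\operatorname{len}(R)\equiv\max R-\min R$, with $\operatorname{len}(\emptyset)\equiv0$. Then $\operatorname{len}(R_{n,j})$ is the number of unresolved pairs containing $j$.

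BMRSW order the $2M$ one-sided $p$-values and reject the $l$-th hypothesis if $\hat p_{(l')}\le\alpha/(2M+1-l')$ for all $l'\le l$. Denote the resulting two-sided set by $R_n^{\rm Holm}$. Their main finite-sample result (Theorems 2.1 and 2.2 and Corollary 2.1) is that it satisfies (1).

### 2.2 Marginal and Simultaneous Confidence Sets for Ranks

A *weight rule* assigns a number $w_e(y,\mathcal V)$ to each count vector $y$, set $\mathcal V\subseteq\mathcal E$ and pair $e\in\mathcal V$. This number is the share of $\alpha$ that $e$ receives when the counts are $y$ and the pairs in $\mathcal V$ are open. Consider two conditions:

**(W1)** $0\le w_e(y,\mathcal V')\le w_e(y,\mathcal V)\le1/\alpha$ whenever $e\in\mathcal V\subseteq\mathcal V'$.

**(W2)** $\sum_{e\in\mathcal V}w_e(y,\mathcal V)\le1$.

The dependence on $y$ is unrestricted. Given claims $\mathcal C$, the pairs open at $y$ are those that are unresolved or whose claim $y$ does not support:

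$$\mathcal V_{\mathcal C}(y)\equiv\mathcal E\setminus\big\{\{l,l'\}:(l,l')\in\mathcal C,\ y_l>y_{l'}\big\}.$$

For an unresolved pair with $X_j>X_k$, form $X^*$ from $X$ as follows. Split the $S_{j,k}$ observations into two groups by fair coin tosses, give the larger group to $j$ and the smaller to $k$, and leave the other counts unchanged. With $P^*$ and $E^*$ referring to the coin tosses, define

$$c_{j,k}(\mathcal C)\equiv\alpha\,E^*\big[w_{\{j,k\}}\big(X^*,\mathcal V_{\mathcal C}(X^*)\big)\big]. \tag{3}$$

This is a sum of at most $n/2+1$ terms, so no simulation is needed.

**Algorithm 2.1.**

1. Start with $\mathcal C=\emptyset$.
2. Find all $(j,k)$ such that $\{j,k\}\in\mathcal E$ is unresolved, $X_j>X_k$, and $2\hat p_{j,k}\le c_{j,k}(\mathcal C)$.
3. If there are any, add them to $\mathcal C$ and return to Step 2.
4. Otherwise, report (2).

**Theorem 2.1.** *Under (W1) and (W2), Algorithm 2.1 makes a false claim with probability at most $\alpha$. Hence (1) holds.*

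We now choose the weights. Call $\{j,k\}$ *testable* at $y$ if $2^{y_j+y_k}\ge M/\alpha$. Let $K=K(y,\mathcal V)$ be the number of testable pairs in $\mathcal V$. The *position* of $e$, counted from the top, is

$$i_e=i_e(y,\mathcal V)\equiv\#\Big\{e'\in\mathcal V:\min_{l\in e'}y_l\ge\min_{l\in e}y_l\Big\}.$$

Put $\eta\equiv\alpha/36$ if $J_0=J$ and $p\ge4$, and $\eta\equiv0$ otherwise. Define

$$w_e(y,\mathcal V)\equiv\frac{3\cdot\mathbf 1\{e\text{ is testable at }y\}}{M+2K}+\max\Big\{\frac{M-K}{M+2K},\ \eta\Big\}\frac1{i_e(i_e+1)}. \tag{4}$$

The first term reproduces the rejections of Holm's procedure. The second distributes the remaining budget from the top down. Because of the floor $\eta$, these weights can sum to more than one. The next theorem, our main result, shows that coverage holds nonetheless.

**Theorem 2.2.** *Let $R_n$ be produced by Algorithm 2.1 with the weights (4).*

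*(a) For all $n$, $p$ and $\theta$, the probability of a false claim is at most $\alpha$. Hence (1) holds.*

*(b) For every value of $X$, $R_n\subseteq R_n^{\rm Holm}$.*

*(c) Suppose $J_0=J$, and let $\hat m_{j,k}\equiv\#\{l:X_l\ge\max(X_k,S_{j,k}/4)\}$. The claim $(j,k)$ is made whenever*

$$2\hat p_{j,k}\le\frac{\alpha^2}{144\,\hat m_{j,k}^4}.$$

The number $\hat m_{j,k}$ is at most the observed rank of $k$, counting ties against $k$. Part (c) therefore gives a sufficient condition for rejection that ignores all categories observed below $k$.

**Remark 2.1 (The floor).** The floor $\eta$ is small and binds only when nearly all pairs are open and testable. It is what makes (b) and (c) hold together in every sample. Gains in examples such as that of Section 4 come from the much larger share $(M-K)/(M+2K)$. ∎

**Remark 2.2 (Sampling without replacement).** Theorems 2.1 and 2.2 also hold for a simple random sample from a finite population in which category $j$ has $T_j$ members. The proofs use three properties of $X$:

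- Given the other counts, the law of $X_j$ depends only on $s=S_{j,k}$.
- If $\theta_j\le\theta_k$, its density with respect to $\mathrm{Bin}(s,1/2)$ is nonincreasing on $u\ge s/2$.
- The counts in two complementary groups of categories are independent given the group totals.

The first and third are standard for the multivariate hypergeometric law. The density in the second is proportional to the product of falling factorials $(T_j)_u(T_k)_{s-u}$. Increasing $u$ by one replaces the factor $(T_k-s+u+1)_+$ by $(T_j-u)_+$, which is no larger. ∎

### 2.3 Length of the Simultaneous Confidence Sets

Fix any $\nu\ge1$. It enters only the analysis. For $\theta_j>0$, define the *effective rank*

$$m_j\equiv\sum_{l\in J}\min\{1,\theta_l/\theta_j\}^\nu .$$

It satisfies $r_j\le m_j\le\min\{p,1/\theta_j\}$. If $\theta_j\propto j^{-\beta}$ for some $\beta>0$, then the choice $\nu=\max\{1,2/\beta\}$ gives $m_j\le j+\sum_{l>j}(j/l)^2\le2j$ for every $p$. Let

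$$N_j(\epsilon)\equiv\#\big\{k\ne j:|\sqrt{\theta_k}-\sqrt{\theta_j}|<\epsilon\big\}$$

be the number of neighbors of $j$ within distance $\epsilon$.

**Theorem 2.3.** *Let $J_0=J$ and let $R_n$ be as in Theorem 2.2. For all $n$, $p$ and $\theta$, with probability at least $1-\alpha^6$, every $j$ with $\theta_j>0$ satisfies*

$$\operatorname{len}(R_{n,j})\le N_j(\epsilon_j),\qquad\text{where }\ \epsilon_j^2\equiv\frac{420\,\nu\log(m_j/\alpha)}{n}.$$

**Remark 2.3 (Unknown number of categories).** With open-ended questions, $p$ may be unknown. One may then set $w_e=1/\{i_e(i_e+1)\}$ if both counts in $e$ are positive, and $w_e=0$ otherwise. These weights satisfy (W1) and (W2), and a single placeholder can represent all unobserved categories in the computation. The upper endpoint for $j$ is known once $j$ is claimed to be above the placeholder. The proofs of Theorem 2.2(c) and Theorem 2.3 still apply, but the inclusion in Theorem 2.2(b) is lost. ∎

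### 2.4 Confidence Sets for the $\tau$-Best

When $J_0=J$, the one-sided and two-sided constructions of BMRSW test the same hypotheses. Theorem 2.2 therefore has the following consequence.

**Corollary 2.1.** *Let $J_0=J$. With probability at least $1-\alpha$, for all $\tau$ at once, the set $\{j:\min R_{n,j}\le\tau\}$ contains $\{j:r_j\le\tau\}$. In every sample it is contained in the confidence set for the $\tau$-best of BMRSW.*

## 3 Lower Bounds

Throughout this section $J_0=J$. We first show that the dependence on $p$ in the existing construction is real.

**Theorem 3.1.** *Consider any procedure of the form (2) that claims $(j,k)$ only if $\hat p_{j,k}\le\alpha/M$. The Bonferroni and Holm procedures of BMRSW are examples. For all $n$, $\theta$ and $j$,*

$$E[\operatorname{len}(R_{n,j})]\ge\big\{1-(2\alpha/M)^{1/4}\big\}\,N_j(\bar\epsilon),\qquad\text{where }\ \bar\epsilon^{\,2}\equiv\frac{\log\{M/(2\alpha)\}}{4n}.$$

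For an example, let $p\ge10$, $\theta_1=\theta_2=1/4$ and $\theta_3=1/4-h$ with $0<h\le1/20$. Let the other categories share the remaining mass equally. Then $m_3\le5$. By Theorem 2.3, the new set for category 3 is a single rank with high probability once $n$ is of order $h^{-2}\log(1/\alpha)$, whatever $p$ is. By Theorem 3.1, BMRSW need $n$ of order $h^{-2}\log(p/\alpha)$. The procedure of Hung and Fithian (2019) is stopped by the tie at the top.

The next result applies to all confidence sets, whether or not they are built from pairwise tests. They may even be designed for the particular $\theta$ at which they are evaluated.

**Theorem 3.2.** *For each $\delta>0$ there is $d_0$, depending only on $\delta$, with the following property. Let $d\ge d_0$, let $n$, $p$ and $\theta$ be arbitrary, and put $\epsilon^2\equiv\log d/(216n)$. Let $B$ be any set of $d$ categories with $\theta_j\ge4\epsilon^2$ for all $j\in B$. Let $\tilde R_n$ be any confidence set that satisfies (1) under every multinomial distribution. Then, with probability at least $1-2\alpha-\delta$,*

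$$\operatorname{len}(\tilde R_{n,j})\ge\tfrac12N_j(\epsilon)\quad\text{for at least }(1-\delta)d\text{ categories }j\in B.$$

Combining Theorems 2.3 and 3.2 gives a direct comparison.

**Corollary 3.1.** *In the setting of Theorem 3.2, suppose that $m_j/\alpha\le d^D$ for all $j\in B$. Compute the set of Theorem 2.2 from $n'\ge10^5\nu Dn$ observations. With probability at least $1-3\alpha-\delta$,*

$$\operatorname{len}(R_{n',j})\le2\operatorname{len}(\tilde R_{n,j})\quad\text{for at least }(1-\delta)d\text{ categories }j\in B.$$

Indeed, the radius $\epsilon_j$ at sample size $n'$ is at most $\epsilon$. Under a power law, the corollary applies with $D=2$ to each block $B=\{d+1,\dots,2d\}$ such that $d\ge\max\{d_0,4/\alpha\}$ and $n\theta_{2d}\ge(\log d)/54$.

**Remark 3.1 (Scope).** The constants are crude, and we claim optimality only up to constant factors in the sample size. The results on length concern simultaneous sets. For $J_0\ne J$ we prove coverage and inclusion in the two-sided set of BMRSW, and we make no comparison with their one-sided sets. ∎

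## 4 Ranking Political Parties in Greater Melbourne

BMRSW report the shares of seven categories among 234 respondents in Greater Melbourne. These shares determine the counts in Table 1. We take $J_0=J$ and $\alpha=0.05$, so $M=21$ and a pair is testable when its total is at least 9.

Fourteen pairs have $2\hat p<0.001$. The next three are $\{2,3\}$, $\{4,5\}$ and $\{3,4\}$, with $2\hat p$ equal to $0.0029$, $0.0059$ and $0.0111$. The remaining four have $2\hat p\ge0.125$, and neither method resolves them. Holm's procedure resolves the first fifteen pairs. It stops at $\{4,5\}$, where its threshold for $2\hat p$ is $0.1/27\approx0.0037$.

Algorithm 2.1 resolves the same fifteen pairs by Theorem 2.2(b), and then continues.

- For $\{4,5\}$, we have $K\le5$ and $i_e\le3$ whenever $X_4^*\le21$. The weight is then at least $3/31+(16/31)/12$, so $c_{4,5}>0.0069$ and the pair is resolved.
- For $\{3,4\}$, we next have $K\le2$ and $i_e\le2$ whenever $X_3^*\le42$. The weight is then at least $3/25+(19/25)/6$, so $c_{3,4}>0.0121$ and this pair is resolved too.

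| Category | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Count | 87 | 75 | 42 | 21 | 6 | 2 | 1 |
| $R_{n,j}^{\rm Holm}$ | 1–2 | 1–2 | 3–4 | 3–5 | 4–7 | 5–7 | 5–7 |
| $R_{n,j}$ | 1–2 | 1–2 | 3 | 4 | 5–7 | 5–7 | 5–7 |

*Table 1: Simultaneous 95% confidence sets for the ranks.*

The total length falls from 12 to 8. The Greens, category 4, are placed exactly fourth with simultaneous confidence.

## Appendix A: Proofs for Section 2

Let $\mathcal T\equiv\{(j,k):\{j,k\}\in\mathcal E,\ \theta_j\le\theta_k\}$ index the true hypotheses. The pairs that are *discordant* at $y$ are

$$\mathcal D(y)\equiv\big\{\{j,k\}\in\mathcal E:(\theta_j-\theta_k)(y_j-y_k)\le0\big\}.$$

Let $\kappa(t)$ equal $1$, $1/2$ or $0$ according as $t>0$, $t=0$ or $t<0$. For $(j,k)\in\mathcal T$, put

$$W_{j,k}(y)\equiv\kappa(y_j-y_k)\,w_{\{j,k\}}(y,\mathcal D(y))$$

if $y_j\ge y_k$, in which case $\{j,k\}\in\mathcal D(y)$. Put $W_{j,k}(y)\equiv0$ otherwise.

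Let $\kappa_e(y)$ be the sum of $\kappa(y_j-y_k)$ over the orientations $(j,k)$ of $e$ that lie in $\mathcal T$. Then $0\le\kappa_e(y)\le1$, and

$$\sum_{(j,k)\in\mathcal T}W_{j,k}(y)=\sum_{e\in\mathcal D(y)}\kappa_e(y)\,w_e(y,\mathcal D(y)). \tag{5}$$

Let $\mathcal F_{j,k}$ be generated by the counts other than $X_j$ and $X_k$, and let $G_{j,k}(u)\equiv P\{X_j\ge u\mid\mathcal F_{j,k}\}$. Take independent uniform variables $U_{j,k}$, independent of $X$, and set

$$V_{j,k}\equiv(1-U_{j,k})\,G_{j,k}(X_j+1)+U_{j,k}\,G_{j,k}(X_j).$$

Given $\mathcal F_{j,k}$, the variable $V_{j,k}$ is uniform on $[0,1]$. This randomization is used only in the proofs. Finally, let

$$Z\equiv\sum_{(j,k)\in\mathcal T}\mathbf 1\big\{V_{j,k}\le\alpha E[W_{j,k}(X)\mid\mathcal F_{j,k}]\big\}.$$

**Lemma A.1.** *Under (W1), $E[Z]=\alpha E[\sum_{\mathcal T}W_{j,k}(X)]$. Moreover, almost surely, $Z\ge1$ whenever Algorithm 2.1 makes a false claim.*

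*Proof.* The identity follows from conditional uniformity and $\alpha W_{j,k}\le1$.

For the second assertion, consider the first round in which a false claim $(j,k)$ is made. Let $\mathcal C$ be the set of claims at the start of that round. They are all correct, so a pair outside $\mathcal V_{\mathcal C}(y)$ is ordered strictly and in the same way by $\theta$ and by $y$. Hence $\mathcal D(y)\subseteq\mathcal V_{\mathcal C}(y)$ for every $y$.

Write $s=S_{j,k}$ and $f(u)=\binom su2^{-s}$. Let $y^u$ be $X$ with $(X_j,X_k)$ replaced by $(u,s-u)$. For $u\ge s/2$ we have $P^*\{X^*=y^u\}=2\kappa(2u-s)f(u)$. By (W1), the rejection rule implies

$$\sum_{u\ge X_j}f(u)\le\alpha\sum_{u\ge s/2}f(u)\,W_{j,k}(y^u).$$

Put $g(u)\equiv\alpha W_{j,k}(y^u)-\mathbf 1\{u\ge X_j\}$. Since $X_j>s/2$, the display says that $\sum_{u\ge s/2}f(u)g(u)\ge0$. Also, $g(u)\ge0$ for $u<X_j$ and $g(u)\le0$ for $u\ge X_j$.

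The conditional probability function of $X_j$ is $f(u)\gamma(u)$ with $\gamma(u)\propto\theta_j^u\theta_k^{s-u}$. The function $\gamma$ is nonincreasing because $\theta_j\le\theta_k$. Therefore

$$\sum_{u\ge s/2}f(u)\gamma(u)g(u)\ge\gamma(X_j)\sum_{u\ge s/2}f(u)g(u)\ge0.$$

That is, $G_{j,k}(X_j)\le\alpha E[W_{j,k}(X)\mid\mathcal F_{j,k}]$. Since $V_{j,k}\le G_{j,k}(X_j)$, we obtain $Z\ge1$. ∎

**Proof of Theorem 2.1.** By Lemma A.1, (5) and (W2), the probability of a false claim is at most $E[Z]\le\alpha$. ∎

**Proof of Theorem 2.2(a).** List the pairs of $\mathcal V$ in decreasing order of their smaller count. The $i$-th pair has $i_e\ge i$, so $\sum_e1/\{i_e(i_e+1)\}\le1$. Hence the weights (4) sum to at most

$$\frac{3K}{M+2K}+\max\Big\{\frac{M-K}{M+2K},\eta\Big\}\le1+\eta\le1/\alpha.$$

Enlarging $\mathcal V$ can only increase $K$ and $i_e$, so (W1) holds. If $\eta=0$, then (W2) holds too and Theorem 2.1 applies. Suppose from now on that $J_0=J$ and $p\ge4$.

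*Step 1: overlap of errors.* Split $J$ into fixed sets $A_1$ and $A_2$ of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. For $(j,k)\in\mathcal T$, let

$$W^0_{j,k}(y)\equiv\kappa(y_j-y_k)\,\mathbf 1\{\{j,k\}\text{ is testable at }y\}/M.$$

Since $3/(M+2K)\ge1/M$, we have $W^0_{j,k}\le W_{j,k}$. For $i=1,2$, define the following sums over the $(j,k)\in\mathcal T$ with $j,k\in A_i$:

$$a_i(y)\equiv\sum W^0_{j,k}(y),\qquad Z_i\equiv\sum\mathbf 1\big\{V_{j,k}\le\alpha E[W^0_{j,k}(X)\mid\mathcal F_{j,k}]\big\}.$$

Then $Z\ge Z_1+Z_2$. Both $a_i(X)$ and $Z_i$ depend only on the counts and auxiliary uniforms belonging to $A_i$.

Let $Y\equiv\sum_{l\in A_1}X_l$. Given $Y$, the counts in the two groups are independent. Also, $Y$ is $\mathcal F_{j,k}$-measurable whenever $j$ and $k$ lie in the same group. It follows that $\mu_i\equiv E[Z_i\mid Y]=\alpha E[a_i(X)\mid Y]\le1$. Using $P\{Z_i=0\mid Y\}\ge1-\mu_i$, we get

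$$\begin{aligned}E[(Z_1+Z_2-1)_+\mid Y]&=\mu_1+\mu_2-1+P\{Z_1=0\mid Y\}\,P\{Z_2=0\mid Y\}\\&\ge\mu_1\mu_2=\alpha^2E[a_1(X)a_2(X)\mid Y].\end{aligned}$$

Since $\mathbf 1\{Z\ge1\}=Z-(Z-1)_+$, Lemma A.1 yields

$$P\{\text{some claim is false}\}\le\alpha\,E\Big[\sum_{\mathcal T}W_{j,k}(X)-\alpha\,a_1(X)a_2(X)\Big]. \tag{6}$$

*Step 2: the bracket in (6) is at most one.* Fix $y$. Let $\tilde K$ be the sum of $\kappa_e(y)$ over the testable pairs, and let $x\equiv1-\tilde K/M\in[0,1]$. We have $\tilde K\le K(y,\mathcal D(y))$. By (5) and (4),

$$\sum_{\mathcal T}W_{j,k}(y)\le\frac{3\tilde K}{M+2\tilde K}+\max\Big\{\frac{M-\tilde K}{M+2\tilde K},\eta\Big\}\le1+(\eta-x/3)_+ . \tag{7}$$

Let $\bar a_i\equiv\binom{|A_i|}2/M$.

- If $p=2h$, then $\bar a_1=\bar a_2=(h-1)/(4h-2)$.
- If $p=2h+1$, then $\bar a_1=(h-1)/(4h+2)$ and $\bar a_2=(h+1)/(4h+2)$.

Since $h\ge2$, in both cases $\bar a_1\bar a_2\ge1/36$ and $\bar a_i\le1/3$.

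The differences $\bar a_i-a_i(y)$ are nonnegative and sum to at most $x$. Thus

$$\bar a_1\bar a_2-a_1a_2=\bar a_1(\bar a_2-a_2)+a_2(\bar a_1-a_1)\le x/3.$$

Consequently $\alpha a_1a_2\ge(\eta-x/3)_+$. Together with (6) and (7), this proves (a). ∎

**Proof of Theorem 2.2(b).** For $e=\{j,k\}$, let $q_e\equiv2\min\{\hat p_{j,k},\hat p_{k,j}\}$. Both procedures make claims only in the direction of the observed counts. It therefore suffices to show that every pair resolved by Holm's procedure is resolved by Algorithm 2.1.

Suppose not, and let $\mathcal C$ be the final set of claims of Algorithm 2.1. Among the pairs that it leaves unresolved, choose $e=\{j,k\}$ with the smallest $q_e$. Holm's procedure resolves this pair. Label it so that $X_j>X_k$, and put

$$q\equiv q_e,\qquad\mathcal U\equiv\{e'\in\mathcal E:q_{e'}\ge q\},\qquad t\equiv|\mathcal U|.$$

Exactly $M-t$ one-sided $p$-values are smaller than $q/2$. Holm's rule therefore implies

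$$q\le\frac{2\alpha}{M+t}. \tag{8}$$

Since $q/2\ge2^{-S_{j,k}}$, the pair $e$ is testable at every value of $X^*$. Its weight is thus always at least $1/M$.

We claim that $\mathcal V_{\mathcal C}(X^*)\subseteq\mathcal U$ when $X_j^*\le X_j$. Unresolved pairs belong to $\mathcal U$ by the choice of $e$. Consider a resolved pair $e'\in\mathcal V_{\mathcal C}(X^*)$. It has exactly one member in $\{j,k\}$. The count of that member has moved within $[X_k,X_j]$, and it has reached or passed the count of the other member. So both original counts of $e'$ lie in $[X_k,X_j]$. Monotonicity of the $p$-values gives $q_{e'}\ge q$, which proves the claim.

On the event $X_j^*\le X_j$, the weight of $e$ is therefore at least $3/(M+2t)$. This event has $P^*$-probability at least $1-q$. Hence

$$\frac{c_{j,k}(\mathcal C)}{\alpha}\ge\frac1M+(1-q)\frac{2(M-t)}{M(M+2t)}\ge\frac1M+\frac{M-t}{M(M+t)}=\frac2{M+t}.$$

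The second inequality is trivial if $t=M$. Otherwise it is equivalent to $q\le M/\{2(M+t)\}$, which follows from (8), $M\ge2$ and $\alpha\le1/2$.

By (8), we conclude that $q\le c_{j,k}(\mathcal C)$. The algorithm would then not have stopped, a contradiction. ∎

**Proof of Theorem 2.2(c).** If $p\le3$, the hypothesis gives $\hat p_{j,k}\le\alpha/(2M)$, and part (b) applies. Let $p\ge4$, and write $s=S_{j,k}$ and $\hat m=\hat m_{j,k}$. Since $2^{1-s}\le2\hat p_{j,k}\le1/576$, we have $s\ge8$ and $X_j>X_k$.

Now $P^*\{X_k^*\ge X_k\}\ge1-2\hat p_{j,k}\ge1/2$. By Chebyshev's inequality, $P^*\{X_k^*\ge s/4\}\ge1-4/s\ge1/2$. The event $X_k^*\ge\max(X_k,s/4)$ is one of these two events, so it has probability at least $1/2$.

On this event, at most $\hat m+1$ categories have a count of at least $X_k^*$ in $X^*$. Thus $i_{\{j,k\}}\le\binom{\hat m+1}2\le\hat m^2$, and the weight is at least $\eta/(2\hat m^4)$. It follows that

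$$c_{j,k}(\emptyset)\ge\frac{\alpha\eta}{4\hat m^4}=\frac{\alpha^2}{144\,\hat m^4}.\qquad∎$$

For the next lemma, write $\Delta\equiv(\sqrt{\theta_j}-\sqrt{\theta_k})^2$ and $\bar\theta\equiv(\theta_j+\theta_k)/2$. Note that $(\sqrt{\theta_j}+\sqrt{\theta_k})^2=4\bar\theta-\Delta$.

**Lemma A.2.** *If $\theta_j>\theta_k>0$ and $b>0$, then $P\{\hat p_{j,k}>b\}\le b^{-1/2}e^{-n\Delta/4}$.*

*Proof.* Let $\Lambda\equiv(\theta_j/\bar\theta)^{X_j}(\theta_k/\bar\theta)^{X_k}$. For fixed $S_{j,k}$, this is increasing in $X_j$ and has mean one under the fair binomial law. Markov's inequality therefore gives $\hat p_{j,k}\le1/\Lambda$. Moreover,

$$E[\Lambda^{-1/2}]=\Big(1-2\bar\theta+\sqrt{\bar\theta(4\bar\theta-\Delta)}\Big)^n\le(1-\Delta/4)^n.$$

A second application of Markov's inequality completes the proof. ∎

**Proof of Theorem 2.3.** If $\theta_k\ge\theta_j$, then $m_k\le m_j$ and $\epsilon_k\le\epsilon_j$. It therefore suffices to show that, with the stated probability, the claim $(j,k)$ is made for all $j,k$ with $\sqrt{\theta_j}-\sqrt{\theta_k}\ge\epsilon_j$.

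Fix $j$ for which such a $k$ exists. Put $\lambda\equiv n\theta_j$ and $H\equiv64^\nu m_j/\alpha\ge128$. Since $m_j/\alpha\ge2$, we have $\log H\le7\nu\log(m_j/\alpha)$. Thus

$$\lambda\ge n\epsilon_j^2\ge60\log H.$$

Let $\mathcal N\equiv\{l:\theta_l\ge\theta_j/64\}$, so that $|\mathcal N|\le64^\nu m_j=\alpha H$. Consider three events.

(i) $X_j\ge\lambda/2$. By Chernoff's bound, this fails with probability at most $e^{-\lambda/8}\le H^{-7.5}$.

(ii) $X_l<\lambda/8$ for all $l\notin\mathcal N$. Put $u=\lambda/8\ge\nu$. Since $e^2<8$, Chernoff's bound gives, for $l\notin\mathcal N$,

$$P\{X_l\ge u\}\le(8e\,\theta_l/\theta_j)^u\le(64\,\theta_l/\theta_j)^\nu e^{-u}.$$

Summing over $l$, the event fails with probability at most $64^\nu m_je^{-u}\le H^{-6.5}$.

(iii) $\hat p_{j,k}\le H^{-5}$ for all $k\in\mathcal N$ with $\sqrt{\theta_j}-\sqrt{\theta_k}\ge\epsilon_j$. By Lemma A.2, this fails with probability at most $H\cdot H^{2.5}\cdot H^{-15}$.

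Suppose that all three events occur. If $k\notin\mathcal N$, then $X_j\ge4S_{j,k}/5$, and Hoeffding's inequality gives

$$\hat p_{j,k}\le e^{-0.18S_{j,k}}\le e^{-0.09\lambda}\le H^{-5}.$$

So $\hat p_{j,k}\le H^{-5}$ for every relevant $k$. Also, $S_{j,k}/4\ge\lambda/8$, so $\hat m_{j,k}\le|\mathcal N|\le\alpha H$. Since $288\alpha^2\le H$,

$$2\hat p_{j,k}\le\frac1{144\,\alpha^2H^4}\le\frac{\alpha^2}{144\,\hat m_{j,k}^4}.$$

Theorem 2.2(c) now yields the claim $(j,k)$.

The failure probability for this $j$ is at most $3H^{-6}$. The category with the $i$-th largest probability has $m_j\ge i$. The total failure probability is therefore at most $3\sum_{i\ge1}\{\alpha/(64i)\}^6\le\alpha^6$. ∎

## Appendix B: Proofs for Section 3

**Proof of Theorem 3.1.** Fix $k\ne j$ with $\Delta<\bar\epsilon^{\,2}$. If $\bar\theta=0$, the pair is almost surely unresolved. Otherwise, let $\theta'$ be obtained from $\theta$ by replacing both $\theta_j$ and $\theta_k$ with $\bar\theta$. Under $\theta'$, the pair is resolved with probability at most $2\alpha/M$. The likelihood ratio of $\theta$ to $\theta'$ has second moment

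$$\Big(1+\frac{(\theta_j-\theta_k)^2}{2\bar\theta}\Big)^n\le e^{2n\Delta}\le\Big(\frac M{2\alpha}\Big)^{1/2}$$

under $\theta'$. By the Cauchy–Schwarz inequality, the pair is resolved under $\theta$ with probability at most $(2\alpha/M)^{1/4}$. Summing over $k$ gives the result.

For Holm's procedure, the hypothesis of the theorem follows from the argument that gave (8). ∎

**Proof of Theorem 3.2.** Below, $o(1)$ denotes a quantity bounded by a function of $(d,\delta)$ alone that tends to zero as $d\to\infty$.

*Step 1: Poisson sampling.* Suppose that we observe independent Poisson counts with means $\lambda_1,\dots,\lambda_p$. If their total is at least $n$, select $n$ observations at random and apply $\tilde R_n$ to them. Otherwise, report $J$ for every category. The selected counts are multinomial with probabilities proportional to $\lambda$. The reported sets, which we denote by $\tilde R_j$, therefore cover all ranks of $\lambda$ with probability at least $1-\alpha$, for every nonzero $\lambda$.

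Let $P_0$ correspond to $\lambda=2n\theta$. The inequality $4\epsilon^2d\le1$ gives $n\ge d\log d/54$. Thus the total is at least $n$ with $P_0$-probability $1-o(1)$. It suffices to prove the conclusion under $P_0$.

*Step 2: a sparse perturbation.* Split the $N_j(\epsilon)$ neighbors of $j$ into the set $\mathcal W_j^+$ of those with $\theta_k>\theta_j$ and the set $\mathcal W_j^-$ of the others. Let

$$\begin{aligned}B^+&\equiv\{j\in B:\tilde R_j\text{ has no element}\le r_j-|\mathcal W_j^+|/2\},\\ B^-&\equiv\{j\in B:\tilde R_j\text{ has no element}\ge r_j+|\mathcal W_j^-|/2\}.\end{aligned}$$

For $j\in B\setminus(B^+\cup B^-)$, we have $\operatorname{len}(\tilde R_j)\ge N_j(\epsilon)/2$. It is thus enough to prove, for each sign, that

$$P_0\{|B^\pm|>\delta d/2\}\le\alpha+o(1). \tag{9}$$

Fix a sign. Form a random set $I\subseteq B$ by including each element independently with probability $\rho\equiv d^{-2/3}$. For $j\in I$, replace $\lambda_j$ by $\lambda_j'\equiv2n(\sqrt{\theta_j}\pm\epsilon)^2$. Let $Q$ be the joint law of $I$ and the data.

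Consider $j\in I$. Under the plus sign, no category moves from weakly below $j$ to strictly above it, and $j$ overtakes every member of $\mathcal W_j^+\setminus I$. The rank of $j$ is then at most $r_j-|\mathcal W_j^+\setminus I|$. Under the minus sign, every category strictly above $j$ stays so, and every member of $\mathcal W_j^-\setminus I$ overtakes $j$. The rank is then at least $r_j+|\mathcal W_j^-\setminus I|$.

By Markov's inequality and a union bound, the probability that some $j\in I$ has more than half of $\mathcal W_j^\pm$ in $I$ is at most $d\rho\cdot2\rho=2d^{-1/3}$. Outside this event, any $j\in I\cap B^\pm$ has a rank that is not covered. Hence

$$Q\{I\cap B^\pm\ne\emptyset\}\le\alpha+2d^{-1/3}. \tag{10}$$

*Step 3: change of measure.* Let $L_j$ be the likelihood ratio of $\lambda_j'$ to $\lambda_j$. Direct calculation gives

$$E_0[L_j^2]=e^{(\lambda_j'-\lambda_j)^2/\lambda_j},\qquad E_0[L_j^{-1}]=e^{(\lambda_j'-\lambda_j)^2/\lambda_j'}.$$

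Since $\epsilon\le\sqrt{\theta_j}/2$, the square roots of $\lambda_j$ and $\lambda_j'$ differ by a factor of at most two. Both exponents are therefore at most $18n\epsilon^2=(\log d)/12$.

The likelihood ratio of the data under $Q$ to $P_0$ is $\bar L\equiv\prod_{j\in B}(1-\rho+\rho L_j)$. It satisfies

$$\operatorname{Var}_0(\bar L)\le(1+\rho^2d^{1/12})^d-1\le\exp(d^{-1/4})-1=o(1).$$

Under $Q$, given the data and the auxiliary randomization, the events $\{j\in I\}$ are independent with probabilities

$$\pi_j\equiv\frac{\rho L_j}{1-\rho+\rho L_j}.$$

Let $F\equiv\{\sum_{j\in B^\pm}\pi_j>\log d\}$. On $F$, the conditional probability that $I$ meets $B^\pm$ is at least $1-1/d$. Thus (10) gives $Q(F)\le\alpha+o(1)$, and

$$P_0(F)\le Q(F)+\operatorname{Var}_0(\bar L)^{1/2}\le\alpha+o(1).$$

*Step 4: counting.* If $L_j\ge d^{-1/6}$, then $\pi_j\ge d^{-5/6}$. Outside $F$, it follows that

$$|B^\pm|\le d^{5/6}\log d+\#\{j\in B:L_j<d^{-1/6}\}.$$

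Markov's inequality applied to $L_j^{-1}$ shows that the last term has $P_0$-expectation at most $d\cdot d^{-1/6}\cdot d^{1/12}=d^{11/12}$. One more application of Markov's inequality proves (9). ∎
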